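# WHY DOES AUTOMATIC DIFFERENTIATION COMPUTE A CLARKE SUBDERIVATIVE FOR NEURAL NETWORKS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Automatic differentiation (AD) applies the chain rule even at points where an activation function has no derivative. Park, Chun, and Lee (2024) showed that, for networks with bias parameters and suitable proxy derivatives, its output is nevertheless always a Clarke subderivative. We give a shorter proof by a single induction on the number of pre-activations that lie at non-differentiable points. The inductive step moves one bias and takes two one-sided limits. It treats distinct and shared biases together, and the Bouligand and Clarke subdifferentials together. It requires neither a construction of nearby differentiability points nor an expansion over activation patterns. We also give short proofs of their two sufficient conditions, for networks without biases and for networks with maxpools, and so recover all five of their theorems at full strength.

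## 1 INTRODUCTION

Neural networks are trained with the vectors that forward- or reverse-mode automatic differentiation (AD) returns. When a pre-activation lands on a non-differentiable point of its activation function, which we call a *kink*, AD substitutes a "proxy derivative" and continues. The result need not belong to the Clarke subdifferential (Clarke, 1990). For instance, $\mathrm{ReLU}(w)-\mathrm{ReLU}(-w)$ is the identity, but AD with the proxy $0$ returns $0$ at the origin (Kakade and Lee, 2018).

Several works show that bias parameters prevent such failures. Lee et al. (2023, Theorem 3.6) proved this for a single input, one bias per neuron, and one-sided proxy derivatives. Park, Chun, and Lee (2024), henceforth PCL, allowed arbitrary Clarke proxies and residual connections (PCL Theorem 1). They also allowed minibatches and shared biases, provided that each layer mixes the left and right derivatives in a fixed proportion (PCL Theorems 4 and 6). Baumgärtner and Bethke (2024) proved correctness for abs-smooth programs under the linear independence kink qualification, and treated dense ReLU networks, including batch gradients. Dereich et al. (2025) proved a related statement for limiting Fréchet subgradients.

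The proofs of PCL and the general theorem of Baumgärtner and Bethke follow the same two-stage plan. The first stage prescribes a side for every kink in the network and finds nearby parameters that realize all these sides simultaneously. The second writes the output of AD as a convex combination over the possible prescriptions. We show that one local step can replace both stages.

**Contributions.** Our first set of results concerns pointwise activation functions. Table 1 relates our statements to those of PCL.

- Theorem 1 is the main result of PCL, in both its distinct-bias and its shared-bias form. We move one bias in the *last* layer that has a kink. The new parameters have fewer kinks, so the theorem already holds there by induction, even if the network is still non-differentiable. The output of AD at the original parameters is an average of its two one-sided limits along this move.
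- Theorem 2 is the rank condition of PCL for fully-connected networks. The same proof applies, with one row of weights in place of the bias.

We then turn to maxpools.

- Theorem 3 is the general sufficient condition of PCL. We prove it by one pass through the network, using Rademacher's theorem to handle ties.

Table 1: The theorems of PCL and their proofs in this paper.

| Result in PCL | Setting | Tools used in PCL | Here | Argument here |
|---|---|---|---|---|
| Theorem 1 | Distinct biases, one input | Lemmas 9, 12–15 | Theorem 1(a) | Move one bias |
| Theorems 4, 6 | Distinct or shared biases, minibatches | Lemmas 9, 12–15 | Theorem 1(b) | Move one bias |
| Theorem 5 | Fully-connected layers | Lemmas 9, 12–15 | Theorem 2 | Move one row |
| Theorem 8 | Maxpools | Lemmas 9–13, an extremal choice of sequences | Theorem 3 | One forward pass |

**Organization.** Section 2 defines the networks and AD. Section 3 states the theorems and explains the arguments, and Section 4 concludes. Appendices A–C contain complete proofs, which invoke no result of PCL. Appendix D compares them with earlier proofs.

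## 2 PROBLEM SETUP AND NOTATIONS

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$, and $\mathbf 1_J$ for the array with ones on an index set $J$ and zeros elsewhere. For a locally Lipschitz $f:\mathbb R^n\to\mathbb R$, let $\mathsf{ndf}(f)$ be its set of non-differentiable points. Its *Bouligand* and *Clarke subdifferentials* are

$$\partial^{\mathtt B}f(x)=\Big\{\lim_{k\to\infty}\nabla f(x_k): x_k\to x,\ x_k\notin\mathsf{ndf}(f)\Big\},\qquad \partial^{\mathtt C}f(x)=\operatorname{conv}\partial^{\mathtt B}f(x).$$

To treat them together, put $\Lambda^{\mathtt B}=\{0,1\}$ and $\Lambda^{\mathtt C}=[0,1]$. For either $\gamma\in\{\mathtt B,\mathtt C\}$,

$$g^-,g^+\in\partial^\gamma f(x),\ \ \lambda\in\Lambda^\gamma\quad\Longrightarrow\quad\lambda g^-+(1-\lambda)g^+\in\partial^\gamma f(x).\tag{1}$$

### 2.2 Neural networks

**Definition 1.** *A continuous $\rho:\mathbb R\to\mathbb R$ is "piecewise-analytic" if $\mathbb R$ splits into finitely many intervals of positive length, on each of which $\rho$ agrees with an analytic function $\mathbb R\to\mathbb R$.*

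Such a $\rho$ is locally Lipschitz, and $\mathsf{ndf}(\rho)$ is finite. At each $x$, it agrees with analytic pieces $\rho^-$ on $[x-\delta,x]$ and $\rho^+$ on $[x,x+\delta]$ for some $\delta>0$. Hence $D^\pm\rho(x):=\lim_{t\to0^\pm}D\rho(x+t)$ exists and equals $D\rho^\pm(x)$, and $\rho$ is differentiable at $x$ exactly when these two numbers agree. It follows that $\rho$ is $C^1$ outside $\mathsf{ndf}(\rho)$, and that

$$\partial^\gamma\rho(x)=\{\lambda D^-\rho(x)+(1-\lambda)D^+\rho(x):\lambda\in\Lambda^\gamma\}.\tag{2}$$

Fix an arbitrary minibatch $X\in\mathbb R^{N_0\times B}$. The parameters are $w=(w_1,\dots,w_L)\in\mathbb R^W$, with one block $w_l\in\mathbb R^{W_l}$ per layer. A *network* $\Psi:\mathbb R^W\to\mathbb R$ is given by $z_0(w)=X$ and, for $l\in[L]$,

$$\begin{aligned}
y_l(w)&=\tau_l(z_0(w),\dots,z_{l-1}(w),w_l), & \alpha_{l,i}(w)&=\rho_l(y_{l,i}(w)),\\
z_{l,j}(w)&=\max_{i\in\mathcal I_{l,j}}\alpha_{l,i}(w), & \Psi(w)&=\ell(z_L(w)).
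\end{aligned}$$

Here $i\in[M_l]\times[B]$ and $j\in[N_l]\times[B]$ index matrix entries, and each $\mathcal I_{l,j}$ is a non-empty set of indices. The maps $\tau_l$ and $\ell$ are analytic, and $\rho_l$ is piecewise-analytic. We call $\Psi$ *pointwise* if its maxpools are identity maps, so that $z_l=\alpha_l$ for all $l$. This setup includes every network in Conditions 1 and 2 of PCL.

**Definition 2.** *A network has "shared biases" if every layer with $\mathsf{ndf}(\rho_l)\ne\emptyset$ has parameters $w_l=(u_l,b_l)$ and*

$$\tau_l(z,w_l)=f_l(z,u_l)+\sum_c b_{l,c}\mathbf 1_{J_{l,c}},$$

*where the sets $J_{l,c}$, called "channels," partition $[M_l]\times[B]$. It has "distinct biases" if the channels are the rows $\{c\}\times[B]$.*

The set of *kinks* at $w$ is

$$\mathcal K(w)=\{(l,i):y_{l,i}(w)\in\mathsf{ndf}(\rho_l)\}.$$

### 2.3 Automatic differentiation

AD uses a proxy derivative $D^{\mathtt{AD}}\rho_l:\mathbb R\to\mathbb R$ that equals $D\rho_l$ outside $\mathsf{ndf}(\rho_l)$. We call

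$$p_{l,i}(w)=D^{\mathtt{AD}}\rho_l(y_{l,i}(w))$$

the *slopes* at $w$. For each maximum $z_{l,j}(w)$, AD also selects an index $i^*\in\mathcal I_{l,j}$ that attains it.

A *node* is one of the following scalar functions of $w$: a coordinate of $w$, an entry of $X$, an entry of some $y_l$, $\alpha_l$ or $z_l$, or $\Psi$ itself. Every node is locally Lipschitz. AD assigns to each node $v$ a vector $D^{\mathtt{AD}}v(w)\in\mathbb R^W$. Coordinates and constants receive their true gradients. If $v=F(v_1,\dots,v_m)$, where $F$ is $\ell$ or a component of $\tau_l$, then

$$D^{\mathtt{AD}}v(w)=\sum_{k=1}^m\partial_kF(v_1(w),\dots,v_m(w))\,D^{\mathtt{AD}}v_k(w).\tag{3}$$

The remaining rules are

$$D^{\mathtt{AD}}\alpha_{l,i}(w)=p_{l,i}(w)\,D^{\mathtt{AD}}y_{l,i}(w),\qquad D^{\mathtt{AD}}z_{l,j}(w)=D^{\mathtt{AD}}\alpha_{l,i^*}(w).\tag{4}$$

Both the forward and the reverse mode return $D^{\mathtt{AD}}\Psi(w)$.

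## 3 MAIN RESULTS

We consider pointwise networks in Section 3.1 and networks with maxpools in Section 3.2.

### 3.1 Correctness of AD for pointwise networks

**Theorem 1.** *Let $\gamma\in\{\mathtt B,\mathtt C\}$, and let $\Psi$ be a pointwise network satisfying one of the following.*

*(a) It has distinct biases, $B=1$, and $D^{\mathtt{AD}}\rho_l(x)\in\partial^\gamma\rho_l(x)$ for all $l$ and $x\in\mathsf{ndf}(\rho_l)$.*

*(b) It has shared biases, and there are $\lambda_1,\dots,\lambda_L\in\Lambda^\gamma$ with $D^{\mathtt{AD}}\rho_l(x)=\lambda_lD^-\rho_l(x)+(1-\lambda_l)D^+\rho_l(x)$ for all $l$ and $x\in\mathsf{ndf}(\rho_l)$.*

*Then $D^{\mathtt{AD}}\Psi(w)\in\partial^\gamma\Psi(w)$ for every $w\in\mathbb R^W$.*

Part (a) is PCL Theorem 1. Part (b) is PCL Theorem 6, which contains PCL Theorem 4.

The proof shows that AD inherits the averaging rule of its proxy derivatives. Take a kink in the last layer that has one, and let $w^t$ be $w$ with $t$ added to the bias of that kink. Then, for some $\lambda\in\Lambda^\gamma$,

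$$D^{\mathtt{AD}}\Psi(w)=\lambda\lim_{t\to0^-}D^{\mathtt{AD}}\Psi(w^t)+(1-\lambda)\lim_{t\to0^+}D^{\mathtt{AD}}\Psi(w^t).\tag{5}$$

Indeed, earlier layers do not move and later layers have no kinks. Only the slopes of one layer can jump, and AD is affine in those slopes. Since $w^t$ has fewer kinks than $w$, induction gives $D^{\mathtt{AD}}\Psi(w^t)\in\partial^\gamma\Psi(w^t)$. The graph of $\partial^\gamma\Psi$ is closed, so both limits belong to $\partial^\gamma\Psi(w)$, and Eq. (1) finishes the argument. Section B.1 gives the details.

The choice of the last layer matters. Consider $\Psi(b_1,b_2)=\mathrm{ReLU}(b_2-\mathrm{ReLU}(b_1))$ with $D^{\mathtt{AD}}\mathrm{ReLU}(0)=1$, so that $\lambda=0$. AD returns $(-1,1)$ at the origin. At $(t,0)$ with $t>0$ it returns $(0,0)$, so Eq. (5) fails for the first bias. At $(0,t)$ it returns $(-1,1)$, as Eq. (5) requires. The network is still non-differentiable at $(0,t)$, which the induction permits.

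Without biases, a rank condition lets the weights make the same move.

**Theorem 2.** *Let $\gamma\in\{\mathtt B,\mathtt C\}$, and let $\Psi$ be a pointwise network in which each $y_l$ is $A_lz_{l-1}$, possibly with a vector $b_l$ added to every column. Let $w_l$ consist of the entries of $A_l$ and, if present, of $b_l$. Suppose that $D^{\mathtt{AD}}\rho_l(x)\in\partial^\gamma\rho_l(x)$ for all $l$ and $x\in\mathsf{ndf}(\rho_l)$. If $z_{l-1}(w)$ has linearly independent columns for every layer $l$ that has a kink at $w$, then $D^{\mathtt{AD}}\Psi(w)\in\partial^\gamma\Psi(w)$.*

This is PCL Theorem 5. We prove it in Section B.2.

### 3.2 Correctness of AD for networks with maxpools

Fix $w$, and suppose that all proxy derivatives lie in the Bouligand subdifferential. Each kink $(l,i)$ then has a unique sign $s_{l,i}\in\{-,+\}$ with $p_{l,i}(w)=D^{s_{l,i}}\rho_l(y_{l,i}(w))$. Let $\mathcal V_l\subset\mathbb R^W$ be the finite set consisting of

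- the vectors $s_{l,i}\,D^{\mathtt{AD}}y_{l,i}(w)$ for the kinks $(l,i)$ in layer $l$, and
- the *non-zero* vectors $D^{\mathtt{AD}}z_{l,j}(w)-D^{\mathtt{AD}}\alpha_{l,i}(w)$ with $i\in\mathcal I_{l,j}$ and $\alpha_{l,i}(w)=z_{l,j}(w)$.

Writing $a_l\in\mathbb R^{W_l}$ for the $l$-th block of $a\in\mathbb R^W$, define

$$\mathcal P_l=\{x\in\mathbb R^{W_l}:\langle a_l,x\rangle>0\text{ for all }a\in\mathcal V_l\}.$$

This is exactly the output of PCL Algorithm 1. The $l$-th block of $D^{\mathtt{AD}}y_{l,i}(w)$ is the vector $\pi_i$ of that algorithm. The two kinds of vectors above give its Lines 7 and 15, and discarding the zero differences is its removal of $\mathcal T_j$.

**Theorem 3.** *Let $\Psi$ be a network with $D^{\mathtt{AD}}\rho_l(x)\in\partial^{\mathtt B}\rho_l(x)$ for all $l$ and $x\in\mathsf{ndf}(\rho_l)$. If $\mathcal P_l\neq\emptyset$ for all $l\in[L]$, then $D^{\mathtt{AD}}\Psi(w)\in\partial^{\mathtt B}\Psi(w)$.*

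This is PCL Theorem 8. To prove it, we combine elements of the sets $\mathcal P_l$ into one direction, and approach $w$ from that direction through points where every node is differentiable. At such a point, a maximum has the same gradient as *every* argument that attains it, so ties never have to be broken. The proof is in Appendix C.

## 4 CONCLUSION

We reproved the correctness theorems of PCL without additional assumptions. For pointwise networks, the explanation is Eq. (5): the output of AD is an average of two limits of its outputs at parameters with fewer kinks. Correctness therefore propagates from the kink-free parameters, where it is the ordinary chain rule. The proofs use only continuous first derivatives, so all three theorems remain true with "analytic" replaced by "$C^1$" throughout.

## A TECHNICAL LEMMAS FOR MAIN PROOFS

The first lemma is a textbook fact (Clarke, 1990, Chapter 2). We include its proof for completeness.

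**Lemma 4.** *Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz and $\gamma\in\{\mathtt B,\mathtt C\}$. If $x_k\to x$, $g_k\to g$, and $g_k\in\partial^\gamma f(x_k)$, then $g\in\partial^\gamma f(x)$.*

*Proof of Lemma 4.* By definition, the graph of $\partial^{\mathtt B}f$ is the closure of the graph of $\nabla f$, so it is closed. For $\gamma=\mathtt C$, Carathéodory's theorem writes $g_k$ as a convex combination of $n+1$ elements of $\partial^{\mathtt B}f(x_k)$. For large $k$, these elements are bounded by a Lipschitz constant of $f$ near $x$. Along a subsequence, both the elements and their weights converge. The limits express $g$ as a convex combination of elements of $\partial^{\mathtt B}f(x)$. □

For a pointwise network, let $G(w;q_1,\dots,q_L)$ be the vector that Eqs. (3) and (4) assign to $\Psi$ when arbitrary arrays $q_l$ replace the slopes $p_l(w)$. The values of the nodes are unchanged. Thus $D^{\mathtt{AD}}\Psi(w)=G(w;p_1(w),\dots,p_L(w))$.

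**Lemma 5.** *$G$ is jointly continuous, and it is affine in each $q_l$ when its other arguments are fixed.*

*Proof of Lemma 5.* Expanding Eqs. (3) and (4) writes $G$ as a finite sum over the paths of nodes that lead from a coordinate of $w$ to $\Psi$. Each term is a continuous function of $w$, multiplied by one factor $q_{l,i}$ for each node $\alpha_{l,i}$ on the path. A path contains at most one such node from each layer. □

## B PROOFS OF RESULTS IN SECTION 3.1

### B.1 Proof of Theorem 1

We use induction on $|\mathcal K(w)|$. If $\mathcal K(w)=\emptyset$, the chain rule shows that $\Psi$ is differentiable at $w$ and that $D^{\mathtt{AD}}\Psi(w)=\nabla\Psi(w)\in\partial^\gamma\Psi(w)$.

Otherwise, let $l$ be the last layer with a kink, and let $J$ be a channel of that layer containing a kink. Obtain $w^t$ from $w$ by adding $t$ to the bias of $J$. Then

$$y_k(w^t)=y_k(w)\ \text{ for }k<l,\qquad y_l(w^t)=y_l(w)+t\mathbf 1_J.\tag{6}$$

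**Step 1: fewer kinks.** The sets $\mathsf{ndf}(\rho_k)$ are finite and the maps $y_k$ are continuous. Hence, for small $t\neq0$, no new kink appears and the kinks in $J$ disappear. So $\mathcal K(w^t)\subsetneq\mathcal K(w)$, and the induction hypothesis gives $D^{\mathtt{AD}}\Psi(w^t)\in\partial^\gamma\Psi(w^t)$.

**Step 2: two limits.** Let $t\to0^\pm$. For $k<l$, we have $p_k(w^t)=p_k(w)$ by Eq. (6). For $k>l$, we have $p_k(w^t)\to p_k(w)$, since layer $k$ has no kink at $w$ and $\rho_k$ is $C^1$ outside $\mathsf{ndf}(\rho_k)$. In layer $l$, Eq. (6) gives $p_l(w^t)\to p_l^\pm$, where

$$p^\pm_{l,i}=\begin{cases}D^\pm\rho_l(y_{l,i}(w))&\text{if }i\in J,\\ p_{l,i}(w)&\text{if }i\notin J.\end{cases}$$

By the continuity of $G$,

$$D^{\mathtt{AD}}\Psi(w^t)\to g^\pm:=G(w;p_1(w),\dots,p_l^\pm,\dots,p_L(w)).$$

Step 1 and Lemma 4 imply $g^\pm\in\partial^\gamma\Psi(w)$.

**Step 3: averaging.** There is $\lambda\in\Lambda^\gamma$ with

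$$p_l(w)=\lambda p_l^-+(1-\lambda)p_l^+.$$

Only the kinks in $J$ need checking, because the three arrays agree at all other entries. In case (a), $J$ is a singleton and Eq. (2) supplies $\lambda$. In case (b), take $\lambda=\lambda_l$. Since $G$ is affine in $q_l$, we obtain $D^{\mathtt{AD}}\Psi(w)=\lambda g^-+(1-\lambda)g^+$. This belongs to $\partial^\gamma\Psi(w)$ by Eq. (1). □

### B.2 Proof of Theorem 2

Let $\Omega$ be the set of parameters satisfying the rank condition. We run the same induction over $w\in\Omega$, with the same base case.

Let $l$ be the last layer with a kink, and suppose that one of its kinks is in row $r$ and column $c$. Since $z_{l-1}(w)$ has independent columns, there is a row vector $\varphi$ such that $\varphi z_{l-1}(w)$ is the $c$-th unit row vector. Obtain $w^t$ by adding $t\varphi$ to row $r$ of $A_l$. Then Eq. (6) holds with the singleton $J=\{(r,c)\}$.

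As in Step 1, $\mathcal K(w^t)\subsetneq\mathcal K(w)$ for small $t\ne0$. Thus any layer $k$ with a kink at $w^t$ also has one at $w$. In particular $k\le l$, so $z_{k-1}(w^t)=z_{k-1}(w)$, and this matrix has independent columns. Hence $w^t\in\Omega$ and the induction hypothesis applies. Steps 2 and 3, as in case (a), complete the proof. □

## C PROOF OF THEOREM 3

**Step 1: one direction.** Choose $\zeta_l\in\mathcal P_l$ for each $l$, and put $d=(R\zeta_1,R^2\zeta_2,\dots,R^L\zeta_L)$. By Eqs. (3) and (4), every $a\in\mathcal V_l$ vanishes in the blocks after the $l$-th. So $\langle a,d\rangle$ is a polynomial in $R$ with leading coefficient $\langle a_l,\zeta_l\rangle>0$. Fix $R$ so large that

$$\langle a,d\rangle>0\qquad\text{for all }a\in\mathcal V_1\cup\dots\cup\mathcal V_L.\tag{7}$$

Rademacher's theorem states that a locally Lipschitz function on $\mathbb R^W$ is differentiable almost everywhere. There are finitely many nodes, so we can choose points $\omega_n$ at which all nodes are differentiable and $\|\omega_n-w-d/n\|\le n^{-2}$.

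**Step 2: one forward pass.** We show, in the order of evaluation, that every node $v$ satisfies

$$n\big(v(\omega_n)-v(w)\big)\to\langle D^{\mathtt{AD}}v(w),d\rangle,\qquad\nabla v(\omega_n)\to D^{\mathtt{AD}}v(w).\tag{8}$$

The second limit for $v=\Psi$ proves the theorem. Both limits are clear for coordinates and constants.

*Smooth nodes.* Suppose that $v=F(v_1,\dots,v_m)$, where $F$ is $C^1$ near $(v_1(w),\dots,v_m(w))$, and that Eq. (3) holds. The first limit passes from the $v_k$ to $v$ by the first-order expansion of $F$. The second passes by the chain rule and the continuity of $\nabla F$. This covers $y_{l,i}$, $\Psi$, and every $\alpha_{l,i}$ with $(l,i)\notin\mathcal K(w)$.

*Kinks.* Let $(l,i)\in\mathcal K(w)$ and $s=s_{l,i}$. By Eq. (7) and the first limit for $y_{l,i}$, the difference $y_{l,i}(\omega_n)-y_{l,i}(w)$ tends to zero and eventually has the strict sign $s$. Let $F$ be the analytic piece of $\rho_l$ on side $s$ of $y_{l,i}(w)$. Then $\alpha_{l,i}=F(y_{l,i})$ holds at $w$, and also on a neighborhood of $\omega_n$ for each large $n$. Moreover, $DF(y_{l,i}(w))=p_{l,i}(w)$. The calculation for smooth nodes therefore applies.

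*Maxima.* Let $v=z_{l,j}$. Consider an index $i\in\mathcal I_{l,j}$ that attains the maximum at infinitely many $\omega_n$, and restrict to those $n$. By continuity, $\alpha_{l,i}(w)=v(w)=\alpha_{l,i^*}(w)$. Since $\alpha_{l,i^*}(\omega_n)\le\alpha_{l,i}(\omega_n)$, Eq. (4) and the first limit for these two nodes give

$$\langle D^{\mathtt{AD}}v(w)-D^{\mathtt{AD}}\alpha_{l,i}(w),d\rangle\le0.$$

By Eq. (7) and the definition of $\mathcal V_l$, this forces $D^{\mathtt{AD}}v(w)=D^{\mathtt{AD}}\alpha_{l,i}(w)$. Also, the non-negative function $v-\alpha_{l,i}$ vanishes at $\omega_n$ and is differentiable there, so $\nabla v(\omega_n)=\nabla\alpha_{l,i}(\omega_n)$. Along this subsequence, Eq. (8) for $v$ is thus identical to Eq. (8) for $\alpha_{l,i}$. Finitely many such subsequences cover all large $n$, so Eq. (8) holds for $v$. □

## D DISCUSSION ON THEOREMS 1–3

### D.1 Comparison of Theorems 1 and 2 with prior proofs

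Several ingredients come from earlier work. The role of biases was identified by Lee et al. (2023) and PCL. Perturbing later layers before earlier ones appears in PCL Lemma 12, and the affine dependence in Lemma 5 is the content of PCL Lemma 14. Solving for a row of weights appears in the proof of PCL Theorem 5. We also retain the elementary facts recorded in PCL Lemmas 9 and 13, namely continuity of derivatives and the chain rule away from kinks.

What is new, to our knowledge, is to apply the theorem itself at a neighboring parameter and return through Eq. (5). At the cost of the standard Lemma 4, this removes the two main constructions of the earlier proof.

- **Simultaneous realization of signs.** PCL Lemma 12 builds a sequence that places every pre-activation in a prescribed piece. It uses an induction over layers with four invariants, and each step size must be small enough to preserve all previous choices. Baumgärtner and Bethke (2024, Lemmas 4 and 6) realize signs through rank identities and a Taylor estimate. Section B.1 has a single scalar $t$, and leaves every kink outside one channel in place.
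- **Expansion over sign patterns.** PCL first prove the Bouligand statement for a family of auxiliary proxy derivatives. A second induction over layers (PCL Lemma 15) then gives the Clarke statement. Baumgärtner and Bethke (2024, Theorem 9) verify explicit product weights over all sign patterns. Section B.1 keeps the given proxy derivatives throughout and averages two vectors. Its Clarke case does not rely on the Bouligand case of the theorem.

### D.2 Comparison of Theorem 3 with prior proofs

Selecting branches by following a direction is an established technique (Griewank, 2013; Kakade and Lee, 2018). The powers of $R$ implement a lexicographic ordering in the spirit of Nesterov (2005), and play the role of the nested step sizes in PCL Lemma 12.

The main saving concerns ties. PCL (Section E.3) choose a sequence that minimizes the total number of maximizing indices. They show by contradiction that the remaining ties persist on open sets, and then replace the network locally by networks with differentiable maxpools. Appendix C needs only that a non-negative function has zero gradient at any zero where it is differentiable.
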